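# The Capacity of Causal Graphs: Hardness Beyond Stars and Polypaths

Claude

*Autonomous unpublished manuscript*

## Abstract

Bäckström and Jonsson proved that planning is intractable, unless the polynomial hierarchy collapses, for every sufficiently dense class of connected causal graphs that contain polynomially large stars or polypaths. We remove the requirement on stars and polypaths, prove a conditional converse, and extend both directions to restricted domain sizes. We introduce the *capacity* of a directed graph with respect to a domain bound, which equals the component size when domains are unrestricted. Suppose the domains are unrestricted, or the domain bound is at least a fixed constant times the eighth power of the maximum degree. Then planning is **NP**-hard under non-uniform reductions whenever the capacity grows polynomially. The converse holds if 3SAT needs circuits of size $2^{n^{\Omega(1)}}$ at all large input lengths. In particular, planning is **NP**-hard for complete binary out-trees with constant domain size. We finally show that, under the strong exponential time hypothesis, the optimal running-time exponent lies between $c-1$ and $c$ for every fixed causal graph with component size $c\ge3$ and unrestricted domains.

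## 1. Introduction

We begin with a summary of what is known about causal graphs and the complexity of planning, and then describe the new results.

### 1.1 Background

The causal graph of a planning instance records which variables are involved in changing which other variables. It has been used for abstraction (Knoblock, 1994), reactive control (Williams & Nayak, 1997) and heuristic search (Helmert, 2006).

Most hardness results concern one type of graph. Planning is **NP**-hard for in-stars and out-stars (Domshlak & Dinitz, 2001), and for directed paths even with domain size 5 (Giménez & Jonsson, 2009). It is **PSPACE**-complete for the class of all acyclic graphs (Jonsson, Jonsson, & Lööw, 2014).

On the positive side, Brafman and Domshlak (2006) gave an algorithm that is exponential only in the treewidth and the number of changes per variable. Bäckström, Jonsson, and Ordyniak (2018a, 2018b) proved that planning with bounded domains is tractable for polytrees of bounded depth, and for acyclic graphs where certain tree-embedding parameters are bounded.

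Two articles treat arbitrary graph classes, both with unrestricted domains. Chen and Giménez (2010) showed, under an assumption from parameterised complexity, that a class is tractable exactly when its weakly connected components have bounded size. Bäckström and Jonsson (2013) asked what can be said in terms of standard complexity classes. Their main theorem gives non-uniform hardness for classes that have no large gaps in graph size and whose graphs contain polynomially large stars or polypaths. They also exhibited **NP**-hard classes with components of size $N^{1/k}$, where $N$ is the number of vertices, and showed that polylogarithmic components do not give **NP**-hardness under the exponential time hypothesis. They left the exact borderline open. We know of no later improvement of their theorem.

### 1.2 Our Contributions

We associate a number $\mathsf{cap}(G,d)$, the capacity, with a directed graph $G$ and a domain bound $d$. The graph may be cyclic or disconnected. The main theorem, Theorem 19, applies to every class of pairs $(G,d)$ in which $d$ is infinite or at least a fixed constant times the eighth power of the maximum degree. It says that polynomial growth of the capacity implies **NP**-hardness under non-uniform reductions. Under a circuit lower-bound hypothesis for 3SAT, polynomial growth is also necessary.

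For unrestricted domains, the capacity is the component size. The structural condition in the theorem of Bäckström and Jonsson can therefore be deleted, and the restriction to operators with at most 2 preconditions and 1 postcondition is retained.

For restricted domains, the structure does matter. Hardness has two sources: large treewidth, and a large connected set of vertices that all have sufficiently long directed walks both into and out of them. With constant degree and a large enough constant domain size, logarithmic length suffices. The converse rests on an algorithm whose running-time exponent is polynomial in the capacity whenever $d$ is at least the maximum degree.

We also consider individual graphs with unrestricted domains. If the component size is $c\ge3$, then the strong exponential time hypothesis excludes every exponent below $c-1$, while exhaustive search achieves exponent $c$ (Theorem 22).

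Several ingredients are borrowed. Making neighbouring variables agree on a guessed sequence is the idea of the fence construction of Bäckström and Jonsson (2013). Preventing loss of information by bounding the number of changes from both sides is due to Giménez and Jonsson (2009), who did this on a directed path. Grid minors are a standard source of hardness in constraint satisfaction (Grohe, 2007). The algorithm follows Brafman and Domshlak (2006) and Bäckström et al. (2018a) in bounding changes and then solving a constraint problem. It also uses the familiar argument for reversible variables in acyclic graphs (cf. Williams & Nayak, 1997; Chen & Giménez, 2010).

Section 2 fixes notation and Section 3 defines capacity. Section 4 contains the constructions used in the reductions, and Section 5 gives the algorithm. The main theorem is proved in Section 6. Section 7 treats individual graphs, and Section 8 discusses what remains open.

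## 2. Preliminaries

We use $|X|$ for the cardinality of $X$ and $\|X\|$ for the size of its representation.

### 2.1 Planning

A *planning instance* is a tuple $\Pi=(V,\mathsf{init},\mathsf{goal},A)$. Each variable $v\in V$ has an explicitly listed finite domain $\mathsf D(v)$. A *state* assigns values to all variables, and a *partial state* to some of them. Here $\mathsf{init}$ is a state and $\mathsf{goal}$ is a partial state.

An *operator* $\langle\mathsf{pre}\,;\mathsf{post}\rangle\in A$ consists of two partial states, with $\mathsf{post}$ non-empty. It is applicable in the states that agree with $\mathsf{pre}$, and it overwrites the values specified by $\mathsf{post}$. A *plan* is a sequence of operators that can be applied in turn from $\mathsf{init}$ and ends in a state agreeing with $\mathsf{goal}$. An instance is *solvable* if it has a plan.

An operator is *simple* if it has a postcondition on one variable only, and a precondition on at most one variable besides that one. A simple operator thus has at most 2 preconditions and 1 postcondition.

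### 2.2 Graphs

Graphs are finite and have no loops. For a directed graph $G$, let $U(G)$ be the underlying undirected graph. We write $\mathsf{cc\text{-}size}(G)$ for the number of vertices in a largest component of $U(G)$, which is 0 for the empty graph. We write $\mathsf{tw}(G)$ for the treewidth of $U(G)$, and $\Delta(G)$ for the larger of 2 and the maximum degree of $U(G)$. Strongly connected components are called *SCCs*.

The graph $G$ is a *polytree* if $U(G)$ is a tree, and a *polypath* if $U(G)$ is a path. A *tour* of a rooted tree with $k$ vertices is the walk $v_1,\dots,v_{2k-1}$ made by a depth-first search. It starts and ends at the root and passes every edge once in each direction. Position $i$ is *primary* if it is the first occurrence of $v_i$. Tours of polytrees ignore edge directions.

### 2.3 Complexity

Reductions are polynomial-time many-one reductions. A *non-uniform* reduction may also read a polynomial-size advice string that depends only on the input length. If a problem in **P** is **NP**-hard under non-uniform reductions, then $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$ and the polynomial hierarchy collapses to the second level (Karp & Lipton, 1980).

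We use three hypotheses. The first two go back to Impagliazzo and Paturi (2001).

- **ETH.** For some $\delta>0$, 3SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$.
- **SETH.** For every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$.
- **Hypothesis H.** For some $\delta>0$ and all sufficiently large $n$, every circuit that decides 3SAT on inputs of length $n$ has size at least $2^{n^\delta}$.

Hypothesis H asks for a smaller bound than ETH, but asks for it non-uniformly and at every large length. We assume an encoding of formulae that allows padding.

## 3. Structurally Restricted Planning

**Definition 1.** The *causal graph* $CG(\Pi)$ has the variables of $\Pi$ as vertices. For $u\ne v$, it has the edge $(u,v)$ if some operator has a postcondition on $v$ and a pre- or postcondition on $u$.

For a graph class $\mathcal C$, the problem $\mathsf{PlanExist}(\mathcal C)$ asks whether an instance with causal graph in $\mathcal C$ is solvable. Membership in $\mathcal C$ is a promise: reductions must respect it and algorithms need not verify it. The two general results mentioned above are as follows.

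**Theorem 2.** (Chen & Giménez, 2010) *If $\mathsf{cc\text{-}size}$ is bounded on $\mathcal C$, then $\mathsf{PlanExist}(\mathcal C)$ is in **P**. Otherwise it is not in **P**, unless $\mathbf W[1]\subseteq\textbf{nu-FPT}$.*

Let $\tau(G)$ be the maximum of the largest indegree of $G$, the largest outdegree of $G$ and the length of a longest path in $U(G)$.

**Theorem 3.** (Bäckström & Jonsson, 2013, Thm. 21) *Suppose $\mathcal C$ contains weakly connected graphs $G_1,G_2,\dots$ and there are increasing polynomials $p,q$ such that*

1. *$|V(G_1)|\le p(q(1))$ and $|V(G_{i-1})|<|V(G_i)|\le p(|V(G_{i-1})|)$ for $i>1$, and*
2. *$|V(G_i)|\le q(\tau(G_i))$ for $i\ge1$.*

*Then $\mathsf{PlanExist}(\mathcal C)$ is not in **P** unless the polynomial hierarchy collapses, even for operators with at most 2 preconditions and 1 postcondition.*

We now define the parameter that replaces $\tau$. Let $\mathsf{up}(v)$ be the largest number of distinct vertices on a directed walk ending at $v$. Define $\mathsf{down}(v)$ in the same way for walks starting at $v$. Both numbers are at least 1 and are constant on every SCC $S$. Moreover,

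$$\mathsf{up}(S)=|S|+\max_P\mathsf{up}(P),\qquad \mathsf{down}(S)=|S|+\max_R\mathsf{down}(R).\tag{1}$$

Here $P$ ranges over the other SCCs with an edge into $S$, $R$ ranges over the other SCCs with an edge from $S$, and an empty maximum is 0.

**Definition 4.** For $j\ge1$, let $\mathsf{core}_j(G)$ be the subgraph induced by the vertices $v$ with $\mathsf{up}(v)\ge j$ and $\mathsf{down}(v)\ge j$. For $d\in\{2,3,\dots\}\cup\{\infty\}$, the *capacity* of $(G,d)$ is

$$\mathsf{cap}(G,d)=\max\Big\{\mathsf{tw}(G),\ \max_{j\ge1}\ \min\big\{d^{\,j},\ \mathsf{cc\text{-}size}(\mathsf{core}_j(G))\big\}\Big\}.$$

Informally, a component of $\mathsf{core}_j(G)$ can serve as the memory of a computation with $d^{\Theta(j)}$ steps, and a hard computation needs both memory and time.

The capacity is non-decreasing in $d$ and is at most $\mathsf{cc\text{-}size}(G)$. Since $\mathsf{core}_1(G)=G$, we have

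$$\mathsf{cap}(G,\infty)=\mathsf{cc\text{-}size}(G).\tag{2}$$

**Definition 5.** A pair $(G,d)$ *covers* the instances that have causal graph $G$ and domain sizes at most $d$. It is *admissible* if $d\ge\gamma\,\Delta(G)^8$, where $\gamma$ is an absolute positive integer fixed in the proof of Lemma 18.

For a class $\mathcal D$ of pairs, $\mathsf{PlanExist}(\mathcal D)$ is the solvability problem for instances covered by members of $\mathcal D$. The *growth function* of $\mathcal D$ is

$$g_{\mathcal D}(N)=\max\{\mathsf{cap}(G,d)\mid (G,d)\in\mathcal D,\ |V(G)|\le N\}.$$

The class has *polynomial growth* if there is an $\varepsilon>0$ such that $g_{\mathcal D}(N)\ge N^\varepsilon$ for all sufficiently large $N$.

Every pair $(G,\infty)$ is admissible, so arbitrary graph classes are a special case.

## 4. Basic Constructions

This section describes how to compile communicating finite automata into planning instances, and then constructs the automata that we need. The first lemma is a variant of Lemma 17 of Bäckström and Jonsson (2013).

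**Lemma 6.** *If $CG(\Pi)$ is a subgraph of $G$, then an equivalent instance with causal graph $G$ can be constructed in polynomial time. Old variables get one extra value, new variables have two values, and all new operators are simple.*

*Proof.* Add the missing vertices as variables with a single value. Then give every variable a fresh value $\star$, and add $\langle u=\star\,;v=\star\rangle$ for every edge $(u,v)$ of $G$. No variable ever gets the value $\star$, so the new operators are never applicable. □

### 4.1 Processes and Networks

**Definition 7.** A *process* $x$ has a finite state set $Q_x$, an initial state, a set of final states and a transition relation. A *run with $N$ rounds* is a sequence $q^0,\dots,q^N$ that follows the transitions from the initial state to a final state. The state in round $t$, for $1\le t\le N$, is $q^t$.

In a *system* of processes, each state may *test* some of the other processes. A test of $y$ specifies a set of accepted states of $y$. We say that $x$ *reads* $y$ if some state of $x$ tests $y$. Consider a family of runs, one for each process.

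- The family is *consistent* if, for all $x$ and $y$, there is a strictly increasing map from the rounds in which $x$ tests $y$ to the rounds of $y$, such that each test accepts the state of $y$ in the image round.
- The family is *synchronous* if the rounds of each process can be given strictly increasing integer times, such that whenever $x$ tests $y$, process $y$ has a round at the same time and its state is accepted.

**Lemma 8.** *Suppose the processes of a system are placed on the vertices of $G$, at most five on each. Suppose that whenever $x$ reads $y$, either they share a vertex or there is an edge from the vertex of $y$ to that of $x$. Then we can construct in polynomial time an instance $\Pi$, with causal graph $G$ and simple operators, such that*

1. *if there is a synchronous family, then $\Pi$ is solvable, and*
2. *if $\Pi$ is solvable, then there is a consistent family.*

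*The domain size at a vertex is at most $1+\prod_x(2k_x+3)|Q_x|$, where $x$ ranges over its processes and $x$ reads $k_x$ processes.*

*Proof.* We first use one variable per process. For each state $q$ of $x$, testing $y_1,\dots,y_k$, variable $x$ has the values $\mathsf{on}(q,i)$ and $\mathsf{off}(q,i)$ for $0\le i\le k$. It also has the goal value $\mathsf{done}$. It starts at the last off-value of its initial state. The operators allow the following changes:

- from $\mathsf{on}(q,i-1)$ to $\mathsf{on}(q,i)$, if $y_i$ has an on-value belonging to a state that the test accepts;
- from $\mathsf{on}(q,k)$ to $\mathsf{off}(q,0)$;
- from $\mathsf{off}(q,i-1)$ to $\mathsf{off}(q,i)$, if $y_i$ has an off-value;
- from $\mathsf{off}(q,k)$ to $\mathsf{on}(q',0)$, for each transition $(q,q')$;
- from $\mathsf{off}(q,k)$ to $\mathsf{done}$, if $q$ is final.

A condition on $y_i$ is expressed by one simple operator per allowed value.

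Given a synchronous family, treat the times in increasing order. The processes with a round at the current time first all switch on. Then they make all their on-checks, then they all switch off, and then they make all their off-checks. After the last time, every variable moves to $\mathsf{done}$. This is a plan.

Conversely, a plan determines a run of each process, with one round for each interval during which its variable is on. Map a round in which $x$ tests $y$ to the round of $y$ seen by the on-check. Variable $x$ sees $y$ off before its next round starts, so this map is strictly increasing. The family is therefore consistent.

Finally, replace the variables on each vertex by one variable with the product domain. Replace each operator by all its completions to full values of the one or two product variables involved. This preserves solvability and simplicity, and it takes polynomial time because there are at most five factors. The causal graph is now a subgraph of $G$, and Lemma 6 applies. □

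A *network* on a directed graph $H$ has one process $x_v$ for each vertex $v$. For each edge $(u,v)$, it has a relation between the states of $x_u$ and $x_v$. We view it as a system in which every state of $x_v$ tests $x_u$ and accepts the related states. A *joint run of length $N$* consists of runs with $N$ rounds each, such that all relations hold in every round. Any condition on the states of two adjacent vertices can be imposed in this way, whatever the direction of the edge.

**Proposition 9.** *Let a network on $H$ be part of a system, possibly with additional tests to and from outside processes, and fix a consistent family. If all processes of the network have equally many rounds, then their runs form a joint run. This is always the case if $H$ is strongly connected.*

*Proof.* For each edge $(u,v)$, all rounds of $x_v$ are mapped strictly increasingly to rounds of $x_u$. So $x_v$ has at most as many rounds as $x_u$, and if the numbers are equal, then the map is the identity. In a strongly connected graph, these inequalities force equality. □

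### 4.2 Three Networks

The networks below can all be constructed in polynomial time, with $r$ given in unary.

**Lemma 10.** *Let $S$ be a strongly connected graph with $s$ vertices, let $r\ge1$ and let $0\le e\le s$. There is a network on $S$ with $O(r\Delta(S))$ states per process, some of them marked, such that*

1. *there is a joint run of length $N$ if and only if $r^e$ divides $N$, and*
2. *in a joint run, each process has a marked state in round $t$ if and only if $r^e$ divides $t$.*

We call this network a *counter with period $r^e$*.

*Proof.* Fix a tour $v_1,\dots,v_{2s-1}$ of a spanning tree of $U(S)$. Give $e$ vertices the base $r_v=r$ and the others the base $r_v=1$. Each round adds one to a number whose digits are stored at the vertices, passing carry bits $c_0,\dots,c_{2s-1}$ along the tour.

A state of $x_v$ consists of a digit in $\{0,\dots,r_v-1\}$, a mark bit, and values of $c_{i-1}$ and $c_i$ for all $i$ with $v_i=v$. We require these carry bits to be non-increasing in the index. There are at most $2\Delta(S)+2$ of them, so they have at most $2\Delta(S)+3$ possible patterns. The initial state has digit 0, and all states with digit 0 are final.

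A transition from a state with digit $a$ is allowed if the new digit $a'$ and the new bits satisfy the following conditions:

- $a+c_{i-1}=a'+r_vc_i$ at the primary position $i$ of $v$;
- $c_i=c_{i-1}$ at the other positions of $v$;
- if $v$ is the root, then $c_0=1$ and the mark bit equals $c_{2s-1}$.

Adjacent vertices must agree on the mark bit and on any carry bits they share.

In each round, these conditions have exactly one solution. It adds one modulo $r^e$, and it sets the mark bits exactly when the addition overflows. Its carries are non-increasing, as required. Both claims follow. □

**Lemma 11.** *There is a polynomial $k(n)>n$ with the following property. Given a 3SAT formula $F$ of length $n$ and a polytree $T$ with $k=k(n)$ vertices, we can construct a network on $T$ with $O(\Delta(T))$ states per process such that, for every $L\ge2k^2$, it has a joint run of length $L$ if and only if $F$ is satisfiable.*

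*Proof.* Fix a nondeterministic polynomial-time Turing machine $M$ for 3SAT with a single one-way infinite tape. We may assume that it moves its head at every step and never leaves the tape. Choose $k(n)>n$ so that all computations halt in fewer than $k(n)$ steps. Fix a tour $v_1,\dots,v_{2k-1}$ of $T$, and assign the first $k$ tape cells to the vertices in the order of their primary positions.

A *token* is a triple $(i,z,\sigma)$, where $z$ is a control state of $M$, $\sigma\in\{-1,1\}$, and both $i$ and $i-\sigma$ are positions. Its *sender* is $v_{i-\sigma}$ and its *receiver* is $v_i$. If $i$ is not primary, then its successor is $(i+\sigma,z,\sigma)$. If $i$ is primary, then consider the instructions of $M$ for state $z$ and the symbol stored at $v_i$. An instruction with new state $z'$ and direction $\sigma'$ gives the successor $(i+\sigma',z',\sigma')$ and rewrites the symbol. Successors outside the tour are omitted.

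A state of $x_v$ holds a tape symbol and at most one token, of which $v$ must be the sender or the receiver. This gives $O(\Delta(T))$ states. The transitions are as follows.

- A receiver of a token with an accepting control state drops the token.
- Any other receiver must replace its token by a successor, updating its symbol accordingly. It thereby becomes a sender.
- A process that is not a receiver keeps its symbol, and either holds no token in the next round or becomes the receiver of an arbitrary token.

The relation on an edge says that a token travelling between its endpoints is held by both endpoints or by neither.

Initially, the symbols spell $F$ followed by blanks. The root is the receiver of a special token $(1,z_0,1)$, where $z_0$ is the start state, and no other process holds a token. The special token has no sender and occurs only initially. The final states are those without a token.

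Every token held in a round of a joint run is held by its sender, and the sender was a receiver one round earlier. By induction, there is at most one token in each round, and the tokens trace a computation of $M$. The token can only disappear by acceptance. Hence a joint run exists only if $F$ is satisfiable.

Conversely, one step of $M$ takes at most $2k-2$ rounds. An accepting computation thus drops the token within $2k^2$ rounds, after which all processes can stay idle. □

**Lemma 12.** *Given a 3SAT formula $F$ of length $n$ and a model of the $n\times n$ grid as a minor of $U(G)$, we can construct a network on a subgraph of $G$, with at most five states per process, that has a joint run of length 1 if and only if $F$ is satisfiable.*

*Proof.* Use a subgrid with one row for each variable of $F$ and one column for each clause. The model gives disjoint connected vertex sets $W_{i,l}$, with an edge between the sets of any two adjacent grid points. We use the subgraph induced by their union.

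A process in $W_{i,l}$ moves from its initial state to a final state $(a,b)\in\{0,1\}^2$. Let $b'=1$ if $b=1$ or if giving variable $i$ the value $a$ satisfies clause $l$, and let $b'=0$ otherwise. We require $b=0$ in the first row and $b'=1$ in the last row.

Edges inside a set require equal states. Edges between $W_{i,l}$ and $W_{i,l+1}$ require equal values of $a$. Edges between $W_{i,l}$ and $W_{i+1,l}$ require that $b'$ in the former equals $b$ in the latter. Other edges impose nothing. Each row thus chooses one truth value, and each column verifies its clause. □

## 5. Planning with Small Capacity

This section proves the upper bound. Plans may be very long even when the capacity is small, so we search for a compact description of a plan instead.

Fix an instance $\Pi$ covered by $(G,d)$, where $\Delta(G)\le d<\infty$, and let $w=\mathsf{cap}(G,d)$. Let $j$ be the least positive integer with $d^j>w$. By Definition 4, the components of $\mathsf{core}_j(G)$ have at most $w$ vertices. In Section 5.1 we assume that $j>1$, so that $d\le d^{j-1}\le w$.

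### 5.1 Blocks and Schedules

Partition the variables into *blocks* of three types:

- an *upper* block is an SCC with $\mathsf{up}<j$;
- a *lower* block is an SCC with $\mathsf{up}\ge j$ and $\mathsf{down}<j$;
- a *middle* block is a weakly connected component of $\mathsf{core}_j(G)$.

Let $H$ be obtained from $G$ by contracting the blocks. By (1), parents of upper blocks are upper and children of lower blocks are lower. No two middle blocks are adjacent. Hence $H$ is acyclic. The postcondition variables of an operator lie in one SCC, and thus in one block.

Let $\mathsf D(X)$ be the set of assignments to block $X$. An upper or lower block has $|X|<j$. It has at most $d^{|X|}\le w$ assignments and at most $|X|d\le d^{|X|}$ neighbours. A middle block has at most $w^w$ assignments and at most $wd\le w^2$ neighbours.

A *box* $B$ specifies a non-empty set $B_X\subseteq\mathsf D(X)$ for each block. It contains the states whose restrictions lie in these sets. Define a directed graph $\Gamma_X(B)$ on $\mathsf D(X)$ as follows. There is an edge from $\alpha$ to $\alpha'$ if some operator changes $\alpha$ into $\alpha'$, its preconditions on $X$ hold in $\alpha$, and its preconditions on each parent $P$ hold in some member of $B_P$. This graph depends only on the sets of the parents. The box is *reversible* if, for every $X$, the members of $B_X$ are mutually reachable in $\Gamma_X(B)$. Paths of length zero are allowed throughout.

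A *schedule* is a sequence $B^0,\dots,B^T$ of reversible boxes such that

- $B^0$ contains $\mathsf{init}$ and $B^T$ contains a goal state, and
- for all $t<T$ and all $X$, there is a path from $B^t_X$ to $B^{t+1}_X$ in $\Gamma_X(B^t)$.

**Lemma 13.** *If there is a schedule, then $\Pi$ is solvable.*

*Proof.* Order the blocks topologically as $X_1,\dots,X_m$. Let $B$ be reversible. We claim that if $X_1,\dots,X_i$ have values in $B$, then they can be given any other values in $B$ without changing later blocks.

We use induction on $i$, the case $i=0$ being trivial. Move $X_i$ to its target along a path in $\Gamma_{X_i}(B)$. Before each step, use the induction hypothesis to establish the preconditions on the parents. Afterwards, use it to move $X_1,\dots,X_{i-1}$ to their targets. This proves the claim.

To get from a state in $B^t$ to a state in $B^{t+1}$, treat $i=m,\dots,1$ in this order. When $X_i$ is treated, the blocks $X_1,\dots,X_i$ still have values in $B^t$. So $\Gamma_{X_i}(B^t)$ has a path from the current value of $X_i$ into $B^{t+1}_{X_i}$, and we follow it as above. We eventually reach $B^T$, where the claim takes us to a goal state. □

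**Lemma 14.** *If $\Pi$ is solvable, then it has a schedule in which the sets of middle and lower blocks are singletons, the set of each block changes at most $K=2w^4+2$ times, and $T\le K|V|$.*

*Proof.* Let $s_0,\dots,s_T$ be the states of a shortest plan. For middle and lower blocks, put $B^t_X=\{s_t{\restriction}X\}$. For upper blocks, in topological order, let $B^t_X$ be the SCC of $\Gamma_X(B^t)$ that contains $s_t{\restriction}X$. Each $B^t$ is reversible and contains $s_t$, so this is a schedule. Let $\lambda(X)$ be one plus the number of changes of $B^t_X$.

*Upper blocks.* Let $\mu$ be the largest value of $\lambda$ on a parent of $X$, or 1 if there is no parent. Cut the time line at every step where the set of a parent changes. This gives at most $1+d^{|X|}(\mu-1)\le d^{|X|}\mu$ intervals. Within an interval, $\Gamma_X$ is fixed and the value of $X$ moves along its edges. It cannot return to an SCC that it has left, and there are at most $d^{|X|}$ such SCCs. Hence $\lambda(X)\le d^{2|X|}\mu$. Induction using (1) gives
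$$\lambda(X)\le d^{2\,\mathsf{up}(X)}\le w^2.$$

*Lower blocks.* Define $\mu$ from the children instead, and cut at every step where a child changes. Every operator of a shortest plan changes the state, so within an interval no operator of another block has a precondition on $X$. Block $X$ therefore cannot leave a value and return to it within an interval, since the intervening operators on $X$ could then be deleted. Again $\lambda(X)\le d^{2|X|}\mu$, and
$$\lambda(X)\le d^{2\,\mathsf{down}(X)}\le w^2.$$

*Middle blocks.* Call a time *critical* for $X$ if it is 0, $T$, or an endpoint of a step where the set of a neighbour changes. There are at most $w^2$ neighbours, all upper or lower, so there are at most $K$ critical times. At every other time, replace $B^t_X$ by its value at the latest preceding critical time. Do this for all middle blocks.

We check that the result is a schedule. Upper blocks and the first and last boxes are unaffected, and singletons satisfy reversibility. The path condition is trivial for a set that does not change.

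If a lower block changes between $t$ and $t+1$, then $t$ is critical for all its middle parents, so its condition is as before. If a middle block $X$ changes between $t$ and $t+1$, then $t+1$ is critical. If $t$ is also critical, then the condition is as before. Otherwise, let $t'$ be the latest critical time before $t$. No parent set changes between $t'$ and $t+1$, so $\Gamma_X$ is fixed on this interval. The original plan then gives the required path from $s_{t'}{\restriction}X$ to $s_{t+1}{\restriction}X$.

Finally, delete every box that equals its predecessor. At most $K|V|$ steps remain. □

### 5.2 The Algorithm

We use two standard results. The treewidth $t$ of an $N$-vertex graph and an optimal tree decomposition can be computed in time $N^{O(t+1)}$ (Arnborg, Corneil, & Proskurowski, 1987). Also, suppose a constraint problem has at most $R$ values per variable, and we have a tree decomposition with bags of size at most $\beta$ in which every constraint scope lies in a bag. Then the problem can be solved with $R^{O(\beta)}$ times polynomially many steps and constraint checks (Dechter & Pearl, 1989).

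**Theorem 15.** *There is an algorithm that decides every instance $\Pi$ covered by a pair $(G,d)$ with $d\ge\Delta(G)$ in time $\|\Pi\|^{O(\mathsf{cap}(G,d)^8)}$.*

*Proof.* The capacity is non-decreasing in $d$, so the algorithm may use the least $d\ge\Delta(G)$ that bounds the domain sizes. It computes $w$ and $j$. If $j=1$, then all components of $G$ have at most $w$ vertices, and it searches their state spaces separately.

Otherwise, it solves one constraint problem for each $T\le K|V|$. There is one variable per block $X$. Its values are the sequences $B^0_X,\dots,B^T_X$ of the form given by Lemma 14. Such a sequence is described by at most $K$ times and $K+1$ sets. Each set has at most $\max\{2^w,w^w\}$ possibilities. Since $w\le|V|$, there are $|V|^{O(w^5)}$ values.

The conditions on $X$ in the definition of a schedule form one constraint on $X$ and its parents. It can be checked in time $\|\Pi\|^{O(w)}$. By Lemmas 13 and 14, $\Pi$ is solvable if and only if one of these constraint problems is.

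The graph $U(H)$ is a minor of $U(G)$, so it has a tree decomposition of width at most $w$. Add to each bag the parents of its members. The bags containing a block remain connected, since each of its children originally shared a bag with it. Every constraint scope now lies in a bag, and bags have size at most $(w+1)(w^2+1)$. The total time is $\|\Pi\|^{O(w^8)}$. □

## 6. Beyond Stars and Polypaths

We first explain why a new reduction is needed. We then prove two preparatory lemmas and derive the main theorem.

### 6.1 Why Stars and Polypaths Are Not Enough

A complete binary tree on $N$ vertices has $\tau=O(\log N)$, so Theorem 3 says nothing about such trees. A reduction must use a large part of the tree. Lemma 11 does this, provided that all processes make the same number of rounds. Otherwise, a process can miss rounds of its neighbour.

With large domains, each variable can count its own rounds. With small domains, the counting must be distributed. We will use the ancestors of a vertex to bound its number of rounds from above, and its descendants to bound it from below. One family of counters serves all vertices at once, however their ancestors and descendants overlap.

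### 6.2 Preparatory Results

**Lemma 16.** *Let $r,j\ge1$, and consider a network on a non-empty subgraph of $\mathsf{core}_j(G)$ with at most $q$ states per process. In time polynomial in $|V(G)|$, $q$ and $r$, we can construct an instance that is solvable if and only if the network has a joint run of length $r^j$. It has causal graph $G$, simple operators and domain size $O(qr^2\Delta(G)^5)$.*

*Proof.* Let $L=r^j$. For each SCC $S$ of $G$, put
$$L^\uparrow(S)=r^{\min\{\mathsf{up}(S),j\}},\qquad L^\downarrow(S)=r^{\min\{\mathsf{down}(S),j\}}.$$
We add two counters on every SCC. We also use *dummy* processes, which have two states and whose only run has one round. For a dummy, set $L^\uparrow=L^\downarrow=1$.

*Supply counters.* If some edge enters $S$, choose one that comes from an SCC $P$ attaining the first maximum in (1). Otherwise, let $P$ be a new dummy on a vertex of $S$, and regard that vertex as both ends of the chosen edge. By (1), $L^\uparrow(S)/L^\uparrow(P)=r^e$ with $0\le e\le|S|$. Use Lemma 10 to place a counter with this period on $S$. At the head of the chosen edge, every marked state of this counter additionally tests the supply process of $P$ at the tail, or the dummy. The test accepts all states.

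*Demand counters.* If some edge leaves $S$, choose one that goes to an SCC $R$ attaining the second maximum in (1). Otherwise, let $R$ be a new dummy, placed as above. Place a counter with period $L^\downarrow(S)/L^\downarrow(R)$ on $S$. Every state of the demand process of $R$ at the head, or of the dummy, additionally tests the demand process of $S$ at the tail. This test accepts only marked states.

*The network.* For each vertex $v$ of the given network, every state of $x_v$ tests the supply process at $v$, and every state of the demand process at $v$ tests $x_v$. These tests accept all states.

Each vertex has at most one network process, two counter processes and at most two dummies. Each process reads at most $\Delta(G)+1$ others, and a dummy reads at most one. Lemma 8 thus gives an instance with domain size
$$O(q\Delta(G))\cdot O(r\Delta(G)^2)^2=O(qr^2\Delta(G)^5).$$

*Only if:* Suppose the instance is solvable, and take a consistent family. By Proposition 9, each counter makes a joint run. Let $N^\uparrow(S)$ and $N^\downarrow(S)$ be the lengths for the supply and demand counters on $S$. For dummies these numbers are 1.

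The number of marked rounds of a counter is its length divided by its period. Consistency of the additional tests therefore gives
$$N^\uparrow(S)\le\frac{L^\uparrow(S)}{L^\uparrow(P)}\,N^\uparrow(P),\qquad N^\downarrow(S)\ge\frac{L^\downarrow(S)}{L^\downarrow(R)}\,N^\downarrow(R).$$
By induction, $N^\uparrow(S)\le L^\uparrow(S)$ and $N^\downarrow(S)\ge L^\downarrow(S)$.

Now let a network process $x_v$, with $v\in S$, make $N_v$ rounds. Since $v$ is in $\mathsf{core}_j(G)$,
$$L=L^\downarrow(S)\le N^\downarrow(S)\le N_v\le N^\uparrow(S)\le L^\uparrow(S)=L.$$
By Proposition 9, the network has a joint run of length $L$.

*If:* Take a joint run of the network of length $L$, and joint runs of the counters of lengths $L^\uparrow(S)$ and $L^\downarrow(S)$. All these lengths divide $L$. Give every process with $N$ rounds, including the dummies, the times $L/N,2L/N,\dots,L$.

The marked rounds of the supply counter on $S$ occur at the multiples of $L/L^\uparrow(P)$, which are the times of the process that they test. The marked rounds of the demand counter on $S$ occur at the multiples of $L/L^\downarrow(R)$, which are the times of the process that tests for them. At a network vertex, the network process and both counter processes have a round at every time $1,\dots,L$. The family is synchronous, so the instance is solvable. □

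For the treewidth term we need the polynomial grid-minor theorem.

**Theorem 17.** (Chekuri & Chuzhoy, 2016) *There is a polynomial $h$ such that every undirected graph of treewidth at least $h(n)$ has the $n\times n$ grid as a minor.*

**Lemma 18.** *There is a polynomial $p$ with the following property. Let $(G,d)$ be admissible, with $\mathsf{cap}(G,d)\ge p(n)$. Every 3SAT formula $F$ of length $n$ can be transformed into an instance that is covered by $(G,d)$, has simple operators, and is solvable if and only if $F$ is satisfiable. The transformation uses time and advice polynomial in $|V(G)|$, and the advice depends only on $G$, $d$ and $n$.*

*Proof.* Let $k=k(n)$ be as in Lemma 11, and choose $p$ with $p(n)\ge\max\{h(n),(2k^2)^{16}\}$. Write $\Delta=\Delta(G)$.

*Case 1:* Some $j$ satisfies $d^j\ge p(n)$ and $\mathsf{cc\text{-}size}(\mathsf{core}_j(G))\ge p(n)$. This is always so if $d=\infty$. Choose a polytree with $k$ vertices in $\mathsf{core}_j(G)$, and let
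$$r=\min\{\lfloor d^{1/8}\rfloor,\,2k^2\}.$$
Admissibility gives $d^{1/8}\ge2$, so $\lfloor d^{1/8}\rfloor\ge d^{1/16}$. Hence $r^j\ge\min\{d^{j/16},2k^2\}=2k^2$. Apply Lemmas 11 and 16, with $q=O(\Delta)$.

*Case 2:* Otherwise, $\mathsf{tw}(G)\ge p(n)$. By Theorem 17, there is a model of the $n\times n$ grid in $U(G)$. Apply Lemmas 12 and 16, with $r=j=1$ and $q=5$.

The advice consists of $G$, $r$, $j$ and, in Case 2, the grid model. In both cases the domain size is at most $Cr^2\Delta^6$ for an absolute constant $C$. Fix an integer $\gamma\ge\max\{1,C^{4/3}\}$. For finite $d$ we get
$$Cr^2\Delta^6\le C\,d^{1/4}(d/\gamma)^{3/4}\le d,$$
so the instance is covered by $(G,d)$. □

### 6.3 The Main Theorem

**Theorem 19.** *Let $\mathcal D$ be any class of admissible pairs.*

1. *If $\mathcal D$ has polynomial growth, then $\mathsf{PlanExist}(\mathcal D)$ is **NP**-hard under non-uniform reductions. It is then not in **P** unless the polynomial hierarchy collapses. Both statements hold even for operators with at most 2 preconditions and 1 postcondition.*
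2. *If $\mathcal D$ does not have polynomial growth, then $\mathsf{PlanExist}(\mathcal D)$ is not **NP**-hard under non-uniform reductions, unless Hypothesis H fails.*
3. *If $g_{\mathcal D}(N)\le N^{o(1)}$, then $\mathsf{PlanExist}(\mathcal D)$ can be solved in time $2^{\|\Pi\|^{o(1)}}$. It is then not **NP**-hard, unless ETH fails.*

*Proof.* 1) Suppose $g_{\mathcal D}(N)\ge N^\varepsilon$ for all $N\ge N_0$. For input length $n$, let $N=\max\{N_0,\lceil p(n)^{1/\varepsilon}\rceil\}$, with $p$ from Lemma 18. Some pair in $\mathcal D$ has at most $N$ vertices and capacity at least $p(n)$. Since $N$ is polynomial in $n$, Lemma 18 gives a non-uniform reduction from 3SAT.

2) Suppose there is a non-uniform reduction from 3SAT that runs in time $n^a$ for large $n$. Let $\delta>0$ be arbitrary and put $\varepsilon=\delta/(16a)$. There are infinitely many $N$ with $g_{\mathcal D}(N)<N^\varepsilon$. For each of them, let $n=\lfloor N^{1/a}\rfloor$.

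Formulae of length $n$ are mapped to instances of size at most $N$. These have at most $N$ variables, so they are covered by pairs of capacity less than $N^\varepsilon$. Theorem 15 decides them in time
$$N^{O(N^{8\varepsilon})}=2^{O(n^{\delta/2}\log n)}.$$
Hard-wiring the advice gives circuits of size polynomial in this bound. Their size is below $2^{n^\delta}$ for infinitely many $n$. Since $\delta$ was arbitrary, Hypothesis H fails.

3) The time bound follows from Theorem 15. A 3SAT formula with $n$ variables and no repeated clauses has size polynomial in $n$. A polynomial reduction would thus decide it in time $2^{n^{o(1)}}$, contradicting ETH. □

Case 1 of Lemma 18 needs no advice once the pair is known. We therefore get ordinary **NP**-hardness whenever a pair in $\mathcal D$ with $\min\{d^j,\mathsf{cc\text{-}size}(\mathsf{core}_j(G))\}\ge m$, for some $j$, can be constructed in time polynomial in $m$.

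**Corollary 20.** *Let $\mathcal C$ be any class of directed graphs. Suppose there is an $\varepsilon>0$ such that, for all large $N$, some graph in $\mathcal C$ has at most $N$ vertices and a weakly connected component with at least $N^\varepsilon$ vertices. Then $\mathsf{PlanExist}(\mathcal C)$ is **NP**-hard under non-uniform reductions, even for simple operators. Under Hypothesis H, the condition is also necessary. In particular, Theorem 3 holds without its condition 2.*

*Proof.* Apply Theorem 19 and (2) to the pairs $(G,\infty)$ with $G\in\mathcal C$. For the last claim, assume condition 1 of Theorem 3, with its polynomial $p$. For large $N$, let $G_i$ be the last graph of the sequence with at most $N$ vertices. Then $N<|V(G_{i+1})|\le p(|V(G_i)|)$, so the weakly connected graph $G_i$ has $N^{\Omega(1)}$ vertices. □

For unrestricted domains, the negative direction needs only exhaustive search of the components, as in Theorem 24 of Bäckström and Jonsson (2013). The next corollary uses the full strength of both directions. It shows that logarithmic depth is where hardness begins for polytrees with constant degree and constant domain size.

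**Corollary 21.**

1. *There is a constant $d$ such that planning with domain size $d$ and simple operators is **NP**-hard for the complete binary trees with all edges directed away from the root. The same holds when all edges are directed towards the root.*
2. *Under ETH, planning with constant domain size is not **NP**-hard for any class of bounded-degree polytrees whose directed paths have length $o(\log|V(G)|)$.*

*Proof.* 1) Let $d=3^8\gamma$. The tree with $3j$ levels has fewer than $2^{3j}$ vertices. In either orientation, $\mathsf{core}_j$ consists of levels $j,\dots,2j+1$, so it has a component with at least $2^j$ vertices. Also $d^j\ge2^j$. The remark after Theorem 19 applies, with $j=\lceil\log_2 m\rceil$ for $m\ge2$.

2) Increase the constant $d$ until all pairs are admissible. The treewidth is at most 1. In graphs with at most $N$ vertices, $\mathsf{core}_j$ is non-empty only for $j=o(\log N)$. Hence the growth is at most $d^{o(\log N)}=N^{o(1)}$, and part 3 of Theorem 19 applies. □

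## 7. Hardness for Individual Graphs

Theorem 19 disregards polynomial differences in capacity. For unrestricted domains we can be much more precise. The proof below splits the variables of a formula into groups, as is usual for lower bounds under SETH (Pătraşcu & Williams, 2010). The difficulty is that an operator must name the exact values of both variables it involves. If both stored an assignment to a group, then the instance size would be squared. We avoid this by leaving one vertex empty and communicating only with that vertex.

**Theorem 22.** *Let $G$ be any fixed directed graph with $c=\mathsf{cc\text{-}size}(G)\ge3$. Then $\mathsf{PlanExist}(\{G\})$ can be solved in time $\|\Pi\|^{c+o(1)}$ on a random-access machine. Under SETH, it cannot be solved in time $O(\|\Pi\|^{c-1-\varepsilon})$ for any $\varepsilon>0$, even for simple operators.*

*Proof.* *Upper bound.* Let $M=\|\Pi\|$ and treat each component separately. It has at most $M^c$ states. An operator with a non-empty precondition is applicable in at most $M^{c-1}$ of them.

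To handle operators without preconditions, add one node for each assignment to a proper subset of the variables, with an edge from every state that extends it. An operator with postcondition variables $W$ is applied only at the nodes where exactly $W$ is unassigned. This again gives at most $M^{c-1}$ edges per operator. The resulting graph has size $O(M^c)$, and we search it.

*Lower bound.* Let $F$ be a CNF formula with $n$ variables and $m\ge1$ clauses. Choose a rooted polytree $T$ that spans a largest component of $G$. Let $u_0,\dots,u_\ell$, with $\ell=2(c-1)m$, be the walk that repeats a tour of $T$ once for each clause. *Step* $t$ has the participants $u_{t-1}$ and $u_t$.

Split the variables of $F$ into $c-1$ groups of size at most $\lceil n/(c-1)\rceil$. Initially, place one group at each vertex except the root. In step $t$, the group at $u_t$ moves to $u_{t-1}$, leaving $u_t$ as the only empty vertex. The root is empty when a tour starts, and the tour enters all other vertices. So every group moves in every tour.

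A *message* for step $t$ is a triple $(t,\alpha,f)$, where $\alpha$ is an assignment to the group that moves and $f$ is a bit. For the last step of a tour, only messages with $f=1$ exist. We will enforce the following rule:

(∗) The bit is 1 exactly if $\alpha$ satisfies the clause of the current tour, or the preceding step is in the same tour and has bit 1.

Each vertex $v$ of $T$ is a variable. It has an initial value, a goal value, and one value for each message of a step in which it participates. For consecutive steps $t<t'$ of $v$, there are two cases.

- If $v=u_{t-1}$, then $v$ receives a group in step $t$ and gives up the same group in step $t'$. We allow the changes from $(t,\alpha,f)$ to $(t',\alpha,f')$.
- If $v=u_t$, then $t'=t+1$. We allow the change from $(t,\alpha,f)$ to an auxiliary value $[t,f]$, and from there to every $(t+1,\alpha',f')$ that obeys (∗).

From its initial value, $v$ may move to any message of its first step, except that the root must obey (∗). From any message of its last step, it may move to its goal value.

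Finally, let $(u,v)$ be the directed edge of $T$ used in step $t$. At $v$, split each message $\mu$ of this step into an entry value $\mu^-$ and an exit value $\mu^+$. Connect them by the operator
$$\langle v=\mu^-,\,u=\mu\ ;\ v=\mu^+\rangle.$$
Then use Lemma 6 to obtain the causal graph $G$.

In a plan, each variable passes through exactly one message for each of its steps. The operators just added force both participants to choose the same message. By the first case above, each group keeps one assignment throughout. By the second case and the condition on the root, all bits obey (∗). Every tour ends with bit 1, so the combined assignment satisfies $F$.

Conversely, a satisfying assignment determines a message for every step, since every group moves in every tour. We get a plan by treating the steps in order. Both participants move to the current message, and the head of the edge then moves from $\mu^-$ to $\mu^+$. At the end, all variables move to their goal values.

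There are $O(\ell\,2^{n/(c-1)})$ values and operators. The instance therefore has size $2^{n/(c-1)}\mathrm{poly}(n,m)$ and can be constructed within such a time bound. We may assume that $\varepsilon\le1$. An algorithm with exponent $c-1-\varepsilon\ge1$ would decide $F$ in time
$$2^{(1-\varepsilon/(c-1))n}\,\mathrm{poly}(n,m),$$
which contradicts SETH. □

## 8. Discussion

With unrestricted domains, the shape of a causal graph says very little beyond what its component size says. Under Hypothesis H, component growth alone determines non-uniform **NP**-hardness. Under SETH, the shape of a fixed graph can change the optimal exponent by at most one. With restricted domains, the capacity describes which shapes matter.

The main theorem does not cover domain bounds below $\gamma\Delta(G)^8$, and we have not tried to optimise the constant or the exponent. In particular, it does not classify binary domains, or constant domains with unbounded degree. The degree is used in both directions of the proof, so the latter case may need a different parameter. It also remains open which exponent between $c-1$ and $c$ is the true one in Theorem 22, and whether it depends on the graph.
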